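\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[nocompress]{cite}
\usepackage{url}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tn}{\tilde{\mathcal{T}}_n}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{known}{Known results}

\begin{document}

\title{Robustness to Symmetric Label Noise from One Pointwise Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Priebe, Huang, Villar, Mu and Chen showed that a $K$-class plug-in classifier, built on $L_1$-consistent estimates of the noisy posteriors, is asymptotically Bayes optimal under symmetric label noise of probability less than $\frac{K-1}{K}$. We prove their theorem by averaging one pointwise inequality. The proof inserts a single equality into the classical argument for noiseless plug-in rules. It uses no auxiliary lemma, no transition matrix, and no risk or Bayes rule for the noisy problem, and it treats known and unknown noise together. It gives a finite-sample bound with the best possible constant, allows arbitrary ties, and extends to noise probabilities that depend on the features.
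\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}\label{sec:intro}}

\IEEEPARstart{L}{et} $(X,Y,Z),(X_1,Y_1,Z_1),(X_2,Y_2,Z_2),\ldots$ be independent and identically distributed. Here $X\in\mathbb{R}^d$ is a feature vector, $Y\in[K]=\{1,\ldots,K\}$ is its class, $K\ge2$, and $Z\in[K]$ is a corrupted report of $Y$. The learner sees only $\Tn=((X_1,Z_1),\ldots,(X_n,Z_n))$. A classifier $g$, which may depend on $\Tn$, is judged against the true class:
\begin{equation}
L(g)=\Prob[g(X)\ne Y\mid\Tn].
\end{equation}

The noise is \emph{symmetric with probability $\alpha$} if
\begin{equation}\label{eqn:noise}
\Prob[Z=k\mid X,Y]=
\begin{cases}
1-\alpha, & k=Y,\\
\frac{\alpha}{K-1}, & k\ne Y.
\end{cases}
\end{equation}
Write $p_k(x)=\Prob[Y=k\mid X=x]$ for the clean posteriors and $q_k(x)=\Prob[Z=k\mid X=x]$ for the noisy ones. An estimate $q_{kn}(x)$ of $q_k(x)$ is any real-valued measurable function of $x$ and $\Tn$. The Bayes rule and the noisy plug-in rule are
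\begin{equation}\label{eqn:rules}
g^*(x)\in\arg\max_k p_k(x),\quad
\tilde g_n(x)\in\arg\max_k q_{kn}(x),
\end{equation}
with ties broken in any measurable way.

The rule $\tilde g_n$ ignores the noise. Does its error nevertheless approach that of $g^*$? Priebe et al.\ \cite[Theorem 1]{priebe} showed that it does if $\alpha<\frac{K-1}{K}$ and the estimates are $L_1$-consistent. They deduced that consistent deep neural networks (DNNs) need no protection against symmetric noise. This note asks how little is needed to prove their theorem.

\vspace{1em}
\noindent
\textbf{Related work. }
The binary case is due to Lugosi \cite{lugosi}. The multiclass proof in \cite{priebe} has two branches. For known $\alpha$ it examines the invertibility of the noise transition matrix. For unknown $\alpha$ it solves for $p_k$ as an affine function of $q_k$ and compares orderings; this affine relation also appears in \cite[Section 3.2]{oyen}. The passage from convergence of the estimates to convergence of the error is then left to classical plug-in theory \cite[Section 2.5]{dgl}. A self-contained proof must supply that step, since $\arg\max$ is discontinuous and $L_1$ convergence need not be pointwise.

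Among results for learners that ignore the noise, the closest is that of Ghosh, Kumar and Sastry \cite{ghosh}. They show that the noisy risk is an increasing affine function of the clean risk. Combined with the multiclass plug-in inequality, for which Hsu \cite{hsu} gives a short proof, this is the simplest complete route to the theorem that we know of in the literature. Transfers from noisy to clean excess risk under more general noise are given in \cite{menon,cannings} for two classes and in \cite{zhu} for $K$ classes.

When the transition matrix is known and invertible, one can instead correct for it, either in the loss \cite{patrini} or in the estimated posteriors \cite{zhang}. To reach the theorem from the latter approach, one bounds the error of the corrected estimates, applies a plug-in inequality to them, and checks that the correction changes no decision.

\vspace{1em}
\noindent
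\textbf{Our contribution. }
Both routes pass through an intermediate object: a second classification problem or a second estimator. We remove it, and compare the two labels $g^*(X)$ and $\tilde g_n(X)$ directly. The whole proof, including the limit, is then one chain of inequalities and one expectation. The ingredients are not new. The affine relation is that of \cite{oyen,priebe}, and the comparison of two maximizers is the classical device of \cite[Theorem 2.2]{dgl}, in the multiclass form found in \cite{hsu}. What we offer is a shorter argument built from them.

\section{Main Results}\label{sec:main}

We first fix the notion of consistency, which is that of \cite{priebe}, and record the route that our proof shortens.

\begin{definition}[Consistency]\label{def:consistent}
Put
\[
\varepsilon_n=\E\Big[\sum_{k=1}^K|q_{kn}(X)-q_k(X)|\;\Big|\;\Tn\Big].
\]
The estimates are $L_1$-consistent if $\E\varepsilon_n\to0$. They are $L_2$-consistent if $\E\sum_k(q_{kn}(X)-q_k(X))^2\to0$.
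\end{definition}

Throughout, let
\[
c=1-\frac{K\alpha}{K-1},
\]
so that $c>0$ exactly when $\alpha<\frac{K-1}{K}$.

\begin{known}
Let $\tilde L(g)=\Prob[g(X)\ne Z\mid\Tn]$, and assume \eqref{eqn:noise} with $c>0$. Then:

(a) $\tilde L(g)=\alpha+cL(g)$ for every $g$ \cite[proof of Theorem 1]{ghosh};

(b) $g^*$ minimizes $\tilde L$ \cite[Theorem 1]{ghosh};

(c) $\tilde L(\tilde g_n)$ exceeds the minimum of $\tilde L$ by at most $2\,\E[\max_k|q_{kn}(X)-q_k(X)|\mid\Tn]$ \cite{hsu}.
\end{known}

Together these three statements imply \cite[Theorem 1]{priebe}. The following proof invokes none of them.

\begin{theorem}\label{thm:main}
Let $K\ge2$, and let the noise be symmetric with probability $\alpha<\frac{K-1}{K}$, known or unknown. For every distribution of $(X,Y)$ and every $n$, almost surely
\begin{equation}\label{eqn:bound}
0\le L(\tilde g_n)-L(g^*)\le\varepsilon_n/c .
\end{equation}
In particular, if the estimates are $L_1$-consistent, then $L(\tilde g_n)\to L(g^*)$ in mean, and hence in probability.
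\end{theorem}

\begin{proof}
Evaluate all functions at $X$, and put $i=g^*(X)$ and $j=\tilde g_n(X)$. By \eqref{eqn:noise},
\[
q_k=(1-\alpha)p_k+\tfrac{\alpha}{K-1}(1-p_k)=c\,p_k+\tfrac{\alpha}{K-1}.
\]
Since $p_i\ge p_j$ and $q_{jn}\ge q_{in}$,
\begin{equation}\label{eqn:chain}
\begin{aligned}
0\le c\,(p_i-p_j)=q_i-q_j
&\le(q_i-q_{in})+(q_{jn}-q_j)\\
&\le\textstyle\sum_k|q_{kn}-q_k|
\end{aligned}
\end{equation}
(if $i=j$, the two brackets cancel). As $\Tn$ is independent of $(X,Y)$, the labels $i$ and $j$ are correct with probabilities $p_i$ and $p_j$ given $(X,\Tn)$. So taking $\E[\,\cdot\mid\Tn]$ in \eqref{eqn:chain} and dividing by $c$ gives \eqref{eqn:bound}.
\end{proof}

\begin{remark}\label{rem:known}
The rule $\tilde g_n$ does not involve $\alpha$, so no case distinction is needed. The theorem also covers a learner who knows $\alpha$ and inverts the noise, as in the first branch of \cite{priebe}. With $b=\frac{\alpha}{K-1}$, the corrected estimates are $(q_{kn}-b\sum_l q_{ln})/c$, and they have the same maximizers as the $q_{kn}$.
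\end{remark}

\begin{remark}\label{rem:modes}
Since \eqref{eqn:bound} holds for almost every sample, it transfers any rate or mode of convergence from $\varepsilon_n$ to the excess error. For example, if $\varepsilon_n\to0$ almost surely, then $L(\tilde g_n)\to L(g^*)$ almost surely.
\end{remark}

\begin{remark}\label{rem:instance}
Convergence in mean persists if $\alpha$ in \eqref{eqn:noise} is replaced by a measurable function $\alpha(X)<\frac{K-1}{K}$, even one that comes arbitrarily close to the threshold. Indeed, \eqref{eqn:chain} holds with $c=c(X)$, a positive random variable that does not depend on $n$. Under $L_1$-consistency the last member of \eqref{eqn:chain} tends to $0$ in probability. Hence so does $p_i-p_j\in[0,1]$, and bounded convergence applies. This extension can also be obtained from (c) and the oracle inequality \cite[Lemma 1]{zhu}. By \cite[Theorem 5]{zhu}, no other noise model preserves the set of Bayes labels for every clean distribution.
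\end{remark}

We now pass to neural networks. By the Cauchy--Schwarz inequality,
\[
\E\varepsilon_n\le\Big(K\,\E\sum_{k=1}^K(q_{kn}(X)-q_k(X))^2\Big)^{1/2},
\]
so $L_2$-consistent estimates are $L_1$-consistent. Theorem \ref{thm:main} therefore gives \cite[Corollary 1]{priebe}. Here, as there, consistency of the network is a hypothesis.

\begin{cor}
Let $q_{1n},\ldots,q_{Kn}$ be the outputs of a DNN trained on $\Tn$, and suppose that they are $L_1$- or $L_2$-consistent for the noisy posteriors. If the noise is symmetric with $\alpha<\frac{K-1}{K}$, then the error of the rule that selects the largest output converges in mean to the Bayes error.
\end{cor}

\section{Evidence of Sharpness}

Three exact examples show that the constant, the threshold and the mode of convergence in Theorem \ref{thm:main} cannot be improved. In each, $X$ is uniform on $[0,1]$ and $Y=1$ always. Thus $L(g^*)=0$, and the vector of noisy posteriors is $q=(b+c,b,\ldots,b)$ with $b=\frac{\alpha}{K-1}$. Let $e_2$ be the point mass on class $2$.

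\vspace{0.5em}
\noindent
\textbf{The constant. }
Let $c>0$. Estimate $q$ by $(b+\frac c2,b+\frac c2,b,\ldots,b)$ and break the tie in favor of class $2$. Then $\varepsilon_n=c$ and $L(\tilde g_n)=1$, so the upper bound in \eqref{eqn:bound} is attained.

\vspace{0.5em}
\noindent
\textbf{The threshold. }
Let $\alpha\ge\frac{K-1}{K}$, so that $c\le0$ and class $2$ maximizes $q$. The estimate $(1-\frac1n)q+\frac1n e_2$ has $\varepsilon_n\le2/n$, and class $2$ is its only maximizer. It is $L_1$-consistent, yet $L(\tilde g_n)=1$ for all $n$.

\vspace{0.5em}
\noindent
\textbf{The mode of convergence. }
Let $c>0$. Estimate $q$ by $e_2$ if $X_n\le1/n$, and by $q$ itself otherwise. Then $\E\varepsilon_n\le2/n$. By the second Borel--Cantelli lemma, almost surely $L(\tilde g_n)=1$ for infinitely many $n$. So $L_1$-consistency alone does not give almost sure convergence.

\section{Discussion}

At $\alpha=0$, Theorem \ref{thm:main} is the classical consistency theorem for plug-in rules, so every proof of it must establish at least that much. The proof above is the usual proof of that special case with one equality added, namely $c(p_i-p_j)=q_i-q_j$. The theorem was already elementary, and the saving is correspondingly modest: the noisy risk, its relation to the clean risk, and the identification of its minimizer all drop out.

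The added equality also explains the result. The loss from a wrong decision is a difference of two posteriors, and symmetric noise multiplies every such difference by the same number $c$. The threshold $\frac{K-1}{K}$ is where $c$ changes sign, and below it the noise magnifies the effect of estimation error by at most $1/c$. Whether a particular network and training procedure make that error small is a separate question, which we have not addressed.

\end{document}
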